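# Dimension-Free Gaussian Approximation for Compound Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when linear measurements of a compound Wishart matrix $XBX^T$ can be told apart from a Gaussian vector. Such measurements are exactly the vectors of quadratic forms $g^TA_ag$, $a=1,\dots,m$, in a Gaussian vector $g$. We prove that, once standard Gaussian noise is added, the Hellinger distance to the Gaussian law with the same covariance is at most $C(\sqrt{\operatorname{tr}P^3}+\sqrt{\operatorname{tr}P^4})$, where $P=\sum_aA_a\otimes A_a$. The constant is absolute, and nothing is assumed about the matrices or the dimensions. A lower bound by the third and fourth cumulant tensors shows that this is sharp for every shape matrix $B$ under every off-diagonal mask, and for every family of symmetric shape matrices. For skew-symmetric $B$ the noise can be removed. In the basic skew-symmetric example a $p\times p$ matrix becomes Gaussian at $n\asymp p^2$ samples, instead of the classical $n\asymp p^3$.

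## I. Introduction

Wishart's law [1] describes the sample covariance matrix of Gaussian data. Speicher [2] extended it by inserting a deterministic matrix between the two factors.

**Definition 1 (Compound Wishart matrix).** Let $X$ be a $p\times n$ matrix with independent $\mathcal N(0,\Theta)$ columns and let $B$ be any real $n\times n$ matrix. Then $W=XBX^T$ is a compound Wishart matrix with shape $B$ and scale $\Theta$. We omit the usual factor $1/n$.

**Remark 1.** A linear functional of $W$ is a quadratic form in $pn$ standard Gaussian variables. Conversely, for $n=1$, $B=1$ and $\Theta=I$, every quadratic form is a linear functional of $W$.

Soloveychik [3] studied the spectral norm of $W-\mathbb EW$ for arbitrary $B$. He was motivated by a skew-symmetric shape arising from group symmetry, and he adapted the treatment of masked covariance matrices in [4] by viewing $W$ as a Gaussian chaos. We keep this setting and ask about the whole law of the fluctuation.

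For $B=I$ the matrix $W$ is close in total variation to a Gaussian matrix exactly when $n\gg p^3$ [5], [6]. Positive definite shapes are treated in [7]–[9], and recent work at the critical scale includes [10]. Brennan, Bresler and Huang [11] considered $B=I$ with only some entries observed. They found that triangles, 4-cycles, 2-paths and edges of the mask govern the answer, under further conditions on the mask. Each of these arguments uses the special structure of its model.

The general theory of Gaussian chaos is in a different state. For a single chaos variable, the distance to the normal law is comparable to the larger of the third and fourth cumulants [12]. The optimal rates for vectors [13], [14] have constants that depend on the dimension. The bounds used in high dimension [15], [16] are expressed through the excess $\mathbb E|F|^4-\mathbb E|G|^4$ over a matching Gaussian $G$. This is a trace of the fourth cumulant, and it can be far too large. For the skew-symmetric example of [3] it has order $p^3/n$, while the distance, as we show, has order $p^2/n$.

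We address two problems.

- **Arbitrary quadratic measurements.** Bound the distance to Gaussianity at the scale of the Euclidean norms of the cumulant tensors, uniformly in all dimensions.
- **Masked compound Wishart matrices.** Find the order of this distance for every shape and every mask.

We treat both for observations with a fixed amount of Gaussian noise. This is also the customary setting for asking whether low-degree tests are optimal [17]. Our result says that, up to constants, tests of degree four are optimal among all tests for the ensembles above. Nothing similar holds for cubic measurements, since a spiked tensor is detectable far below the level where low-degree tests succeed [17].

Section II states the results. Section III develops the estimate on which they rest, and Section IV contains the proofs.

### Notations

$\|\cdot\|$ is the operator norm of a matrix and the Euclidean norm of a higher-order tensor. $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_4$ the Schatten 4-norm. We identify $\mathbb R^N\otimes\mathbb R^N$ with matrices, so that $(R\otimes R')Y=RYR'^T$. The Hellinger distance $H$ is the $L^2$ distance between square roots of densities, so $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$. The letters $c,C,C_i$ denote positive absolute constants, and $\asymp$ means equality up to such constants. A standard complex Gaussian vector $\zeta$ has independent coordinates with $\mathbb E|\zeta_a|^2=1$ and $\mathbb E\zeta_a^2=0$.

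## II. Problem Formulation and the Main Results

**Definition 2 (Quadratic chaos vector).** Let $A_1,\dots,A_m$ be real symmetric $N\times N$ matrices and $g\sim\mathcal N(0,I_N)$. Put
$$F_a=\tfrac12\big(g^TA_ag-\operatorname{tr}A_a\big),\qquad A(z)=\sum_az_aA_a,\qquad P=\sum_aA_a\otimes A_a .$$
The covariance of $F$ is $\Sigma_{ab}=\frac12\operatorname{tr}A_aA_b$. With $G\sim\mathcal N(0,\Sigma)$, $Z\sim\mathcal N(0,I_m)$ and $g$ independent, let
$$d(F)=H(F+Z,\;G+Z).$$

Noise of level $\sigma$ is covered by replacing $A_a$ with $A_a/\sigma$. Write $\kappa_3,\kappa_4$ for the third and fourth cumulant tensors of $F$, and put
$$T_{abcd}=\operatorname{tr}A_aA_bA_cA_d,\qquad \chi=\sum_{a,b,c,d}T_{abcd}T_{abdc}.$$

**Lemma 1.** We have $\kappa_3(a,b,c)=\operatorname{tr}A_aA_bA_c$ and $\kappa_4(a,b,c,d)=T_{abcd}+T_{abdc}+T_{acbd}$. Moreover,
$$\operatorname{tr}P^3=\|\kappa_3\|^2,\qquad \operatorname{tr}P^4=\|T\|^2,\qquad \|\kappa_4\|^2=3\operatorname{tr}P^4+6\chi\le9\operatorname{tr}P^4 .$$

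*Proof.* Near zero, $\log\mathbb Ee^{z\cdot F}=\sum_{k\ge2}\operatorname{tr}A(z)^k/(2k)$, and polarization gives the cumulants. Expanding $P^k$ gives $\operatorname{tr}P^k=\sum(\operatorname{tr}A_{a_1}\cdots A_{a_k})^2$. The tensor $T$ is invariant under rotating and reversing its indices. Hence any two of the three summands of $\kappa_4$ have inner product $\chi$, and $|\chi|\le\|T\|^2$. ∎

### Main results

**Theorem 1.** For all $m$, $N$ and $A_1,\dots,A_m$,
$$d(F)\le C\Big(\sqrt{\operatorname{tr}P^3}+\sqrt{\operatorname{tr}P^4}\Big).$$

**Theorem 2.** Suppose $\Sigma\preceq\Lambda I$, and let $\kappa=\|\kappa_3\|+\|\kappa_4\|$. With constants depending only on $\Lambda$,
$$d(F)\ge c_\Lambda\min\{1,\kappa\},\qquad \mathrm{TV}(F+Z,G+Z)\ge1-C_\Lambda\kappa^{-1/16}.$$

The two theorems match whenever $\|\kappa_4\|^2\ge c\operatorname{tr}P^4$. By Lemma 1 this holds, for instance, when the $A_a$ have nonnegative entries. It also holds in the following cases, where $\Theta=I$.

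**Corollary 1 (Any shape, any mask).** Let $\|B\|_F=1$ and let $M\in[0,1]^{p\times p}$ have zero diagonal. Put $F_{uv}=M_{uv}(XBX^T)_{uv}$ and $\Omega_{uv}=M_{uv}^2$. Then $d(F)\asymp\min\{1,\Delta\}$, where
$$\Delta=\sqrt{\operatorname{tr}\Omega^3}\;|\operatorname{tr}B^3|+\sqrt{\operatorname{tr}\Omega^2\Omega^T}\;|\operatorname{tr}B^2B^T|+\|\Omega\|_4^2\,\|B\|_4^4 .$$

For $B=I/\sqrt n$ and a graph mask, $\Delta\to0$ is equivalent to the first two hypotheses of [11, Theorem 2.5]. In the noisy model they are therefore necessary and sufficient for every graph.

**Corollary 2 (Any family of symmetric shapes).** Let $p\ge2$ and let $B_1,\dots,B_m$ be symmetric with $(\operatorname{tr}B_aB_b)_{a,b}\preceq I$. Let $F$ list the coordinates of all the matrices $\frac12(XB_aX^T-\operatorname{tr}B_a\,I_p)$ in an orthonormal basis of the symmetric matrices. With $P_B=\sum_aB_a\otimes B_a$,
$$d(F)\asymp\min\{1,\|\kappa_3\|+\|\kappa_4\|\}\asymp\min\Big\{1,\;p^{3/2}\sqrt{\operatorname{tr}P_B^3}+p^2\sqrt{\operatorname{tr}P_B^4}\Big\}.$$

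**Corollary 3 (Skew-symmetric shapes, no noise).** Let $B^T=-B$ and $\|B\|_F=1$. Let $\Omega$ be the adjacency matrix of a simple graph on $\{1,\dots,p\}$, and let $F$ list the entries $(XBX^T)_{uv}$, $u<v$, on its edges. Then
$$H\big(F,\mathcal N(0,I)\big)\asymp\min\{1,\Delta\},\qquad \Delta=\|\Omega\|_4^2\,\|B\|_4^4 ,$$
and the total variation distance tends to one as $\Delta\to\infty$.

For the complete graph and the shape $n^{-1/2}\begin{pmatrix}0&I\\-I&0\end{pmatrix}$ of [3], this gives $\Delta\asymp p^2/n$.

**Remark 2.** For bounded $\Sigma$, Theorem 1 is never weaker than a bound by the square root of the excess $\mathcal E=\mathbb E|F|^4-\mathbb E|G|^4$. Indeed,
$$\mathcal E=\sum_{a,b}(2T_{aabb}+T_{abab})\ge\sum_{a,b}\|A_aA_b\|_F^2 .$$
The last sum is the trace of the Gram matrix of the products $A_aA_b$, whose squared Frobenius norm is $\operatorname{tr}P^4$. So $\operatorname{tr}P^4\le\mathcal E^2$, and Bessel's inequality gives $\operatorname{tr}P^3\le2\|\Sigma\|\mathcal E$.

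**Remark 3.** Two questions remain open. We remove the noise only in Corollary 3. We also do not know whether $\|\kappa_4\|^2\ge c\operatorname{tr}P^4$ holds for all families $A_a$. Corollary 2 shows that it does once each form is replaced by the corresponding $2\times2$ compound Wishart matrix.

## III. Preliminaries

### A. Proof outline

We interpolate between $F$ and $G$ and integrate by parts repeatedly, as in the cumulant expansions of [18]. This produces the powers $A(\zeta)^k$. No fixed number of steps gives a dimension-free remainder, and the full series diverges, because the second moment of $A(\zeta)^k$ can grow like $k!$.

The main point is Proposition 1 below. It says that the factorial growth up to order $K$ is caused by a subspace of dimension at most $e^{10K}$, whatever $N$ is. We can therefore stop the expansion whenever it enters this subspace. The cost $e^{O(K)}$ of stopping is paid by the geometric decay gained during the first $K$ steps.

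Several ingredients are borrowed. The matrix norm below is that of Pisier's operator Hilbert space [19]. Variances are bounded by contractions as in [20]. The suppression of crossing Wick pairings is the theme of [21], and dimension-free bounds obtained by treating coordinates scale by scale appear in [22]. For Wick's formula and hypercontractivity we refer to [23].

### B. Decoupling

**Lemma 2.** Let $\phi(z_1,\dots,z_r)$ be a polynomial with values in a Hilbert space, homogeneous of degree $d_i$ in $z_i\in\mathbb C^m$, and let $d=\sum d_i$. For independent standard complex Gaussian vectors $\zeta,\zeta_1,\dots,\zeta_r$,
$$\mathbb E|\phi(\zeta,\dots,\zeta)|^2\le\frac{d!}{d_1!\cdots d_r!}\,\mathbb E|\phi(\zeta_1,\dots,\zeta_r)|^2 .$$

*Proof.* Let $S$ be the coefficient tensor, taken symmetric within each group of indices. By Wick's formula the left expectation is $d!\,\|\mathrm{Sym}\,S\|^2$ and the right one is $d_1!\cdots d_r!\,\|S\|^2$. Symmetrization is an orthogonal projection. ∎

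For an $N\times N$ matrix $R(z)$ of polynomials with real coefficients, define
$$[R]=\big\|\mathbb E\,R(\zeta)\otimes\overline{R(\zeta)}\big\| .$$
The operator inside the norm is real. We have $[R^T]=[R]$, $[A]=\|P\|$, and $[R]=\|R\|^2$ for constant $R$.

Call a pair of real $N\times N$ matrices $U,V$ *admissible* if $\|U\|_4,\|V\|_4\le1$. Let $E,E'$ be real with Frobenius norm at most one. The singular value decomposition gives $E=U_1^TU_2$ and $E'=V_1V_2^T$ with admissible pairs $U_i,V_i$. Hence
$$|\langle E,(R\otimes\bar R)E'\rangle|=|\operatorname{tr}(U_1RV_1)(U_2RV_2)^*|\le\|U_1RV_1\|_F\,\|U_2RV_2\|_F. \tag{1}$$
Conversely, $\|URV\|_F^2=\langle U^TU,(R\otimes\bar R)VV^T\rangle$. Therefore
$$[R]=\sup_{U,V\text{ admissible}}\mathbb E\|UR(\zeta)V\|_F^2 . \tag{2}$$

**Lemma 3.** If $R_i$ is homogeneous of degree $d_i$ and $R$ is homogeneous of degree $d$, then
$$[R_1\cdots R_r]\le\frac{(d_1+\dots+d_r)!}{d_1!\cdots d_r!}\,[R_1]\cdots[R_r], \tag{3}$$
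$$\mathbb E\big|\operatorname{tr}A(\zeta)^4R(\zeta)\big|^2\le(d+4)^4\operatorname{tr}P^4\,[R]. \tag{4}$$

*Proof.* For (3), apply Lemma 2 inside (2). With independent arguments, the operators $\mathbb ER_i\otimes\bar R_i$ multiply. For (4), give each of the four factors $A$ its own independent argument. This costs at most $(d+4)^4$ and leaves $\operatorname{tr}(P^4\,\mathbb ER\otimes\bar R)$. Finally, $P^4\succeq0$. ∎

### C. Localization

On $(\mathbb R^N)^{\otimes4}$, subscripts indicate the tensor factors on which an operator acts. The product $Y\otimes Y'$ of two matrices has $Y$ in factors $1,2$ and $Y'$ in factors $3,4$.

**Lemma 4.** Let $\operatorname{tr}P^4\le1$ and $0<\delta<1$. There is an orthogonal projection $\Pi$ on $\mathbb R^N$ with $\operatorname{rank}(I-\Pi)\le\delta^{-10}$ such that $\tilde P=(\Pi\otimes\Pi)P(\Pi\otimes\Pi)$ satisfies
$$\|\tilde P_{14}(Y\otimes Y')\|\le2\delta\qquad\text{whenever }\|Y\|_F,\|Y'\|_F\le1 .$$

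*Proof.* Write $P=P'+P''$, where $P'=\sum_j\lambda_jE_j\langle E_j,\cdot\rangle$ collects the eigenvalues of modulus greater than $\delta$. There are at most $\delta^{-4}$ of them. They have modulus at most one, and the matrices $E_j$ are orthonormal.

Each $E_j$ has at most $\delta^{-6}$ singular values above $\delta^3$. Let $\Pi$ project onto the orthogonal complement of all the corresponding right singular vectors. Then $\operatorname{rank}(I-\Pi)\le\delta^{-10}$, and $\tilde E_j=\Pi E_j\Pi$ has $\|\tilde E_j\|\le\delta^3$.

Contracting factors $1$ and $4$ of $Y\otimes Y'$ with $\tilde E_j$ gives $Y^T\tilde E_jY'^T$, whose Frobenius norm is at most $\delta^3$. So $P'$ contributes at most $(\delta^{-4}\delta^6)^{1/2}=\delta$. The part $P''$ contributes at most $\|P''\|\le\delta$. ∎

Put $\tilde A_a=\Pi A_a\Pi$. Then $\tilde P=\sum_a\tilde A_a\otimes\tilde A_a$, and compression gives $\|\tilde P\|\le1$ and $\operatorname{tr}\tilde P^4\le1$.

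### D. Concentration

**Lemma 5.** In the setting of Lemma 4, let $U,V$ be admissible, $\ell\ge1$, and $\xi=\|U\tilde A(\zeta)^\ell V\|_F^2$. Then for $q\ge2$,
$$\|\xi\|_{L^q}\le[\tilde A^\ell]+q^\ell\sqrt{2\delta\,(2\ell)!}\,.$$

*Proof.* Let $S_{a_1\dots a_\ell}=U\tilde A_{a_1}\cdots\tilde A_{a_\ell}V$. For nonempty $I\subseteq\{1,\dots,\ell\}$, flatten $S$ into a matrix $S_I$. Its column index is $(a_i)_{i\in I}$. Its row index consists of the remaining $a_i$ and the two matrix indices.

Write out the four copies of $S$ in $\|S_I\|_4^4=\operatorname{tr}(S_I^TS_I)^2$. With $Y=U^TU$ and $Y'=VV^T$ we get
$$\|S_I\|_4^4=\big\langle Y\otimes Y,\;\mathcal P_1\cdots\mathcal P_\ell\,(Y'\otimes Y')\big\rangle,\qquad \mathcal P_i=\begin{cases}\tilde P_{14}\tilde P_{23},&i\in I,\\ \tilde P_{12}\tilde P_{34},&i\notin I.\end{cases}$$
Let $i=\min I$. The first $i-1$ operators turn $Y\otimes Y$ into $\tilde P^{i-1}Y\otimes\tilde P^{i-1}Y$. By Lemma 4, the next one maps this to a vector of norm at most $2\delta$. The remaining operators are contractions. Thus
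$$\|S_I\|_4^4\le2\delta. \tag{5}$$

Now expand $\mathbb E\xi^2$ by Wick's formula. There are $(2\ell)!$ pairings of the factors $\zeta$ with the factors $\bar\zeta$. Those that do not connect the two copies of $\xi$ add up to $(\mathbb E\xi)^2$.

In any other pairing, first carry out the contractions internal to each copy. That copy becomes a matrix $S_I^TS_{I'}$ with $|I|=|I'|\ge1$, up to a permutation of the rows of $S_{I'}$. Its Frobenius norm is at most $\|S_I\|_4\|S_{I'}\|_4\le\sqrt{2\delta}$ by (5). The value of the pairing is the inner product of two such arrays, after reordering indices, so it is at most $2\delta$ in modulus.

Hence $\operatorname{Var}\xi\le2\delta(2\ell)!$. Also $\mathbb E\xi\le[\tilde A^\ell]$ by (2). Since $\xi$ is a polynomial of degree $2\ell$ in Gaussian variables, hypercontractivity gives $\|\xi-\mathbb E\xi\|_{L^q}\le q^\ell\sqrt{\operatorname{Var}\xi}$. ∎

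**Proposition 1.** Let $\varepsilon=\operatorname{tr}P^4$. For every integer $K\ge1$ there is an orthogonal projection $\Pi$ with $\operatorname{rank}(I-\Pi)\le e^{10K}$ such that
$$[(\Pi A)^k]\le(C_1\varepsilon^{1/4})^k\qquad\text{for }1\le k\le K .$$

*Proof.* The case $\varepsilon=0$ is trivial, so by scaling assume $\varepsilon=1$. Take $\Pi$ from Lemma 4 with $\delta=e^{-K}$, and put $\alpha_k=\max\{1,[\tilde A^k]\}$. We show that $\alpha_k\le C_0^k$ for $k\le K$. This suffices, because $(\Pi A)^k=\tilde A^{k-1}\Pi A$, so (3) gives $[(\Pi A)^k]\le k\,\alpha_{k-1}$.

By (3), $\alpha_k\le k!$, which settles all $k$ below an absolute constant $k_0$. For $k_0\le k\le K$, put $\ell=\lfloor\sqrt k\rfloor$ and write $k=q(\ell+4)+k'$ with $0\le k'<\ell+4$. If $k_0$ is large, then $2\le q\le\sqrt k$. Split the word as
$$\tilde A^k=(\tilde A^\ell\,\tilde A^4)^q\,\tilde A^{k'} .$$
Keep one common argument $\zeta$ in the $q$ blocks $\tilde A^\ell$. Give each of the other $4q+k'\le5\sqrt k+3$ letters its own independent argument. Write $\mathcal B=\tilde A(\zeta)^\ell\otimes\overline{\tilde A(\zeta)^\ell}$. For admissible $U,V$, Lemma 2 gives
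$$\mathbb E\|U\tilde A(\zeta)^kV\|_F^2\le k^{5\sqrt k+3}\;\mathbb E\big\langle U^TU,\;(\mathcal B\tilde P^4)^q\tilde P^{k'}VV^T\big\rangle. \tag{6}$$

Now use that $\tilde P^4$ has trace at most one. Write $\tilde P^4=\sum_j\mu_jE_j\langle E_j,\cdot\rangle$ with orthonormal $E_j$, $\mu_j\ge0$ and $\sum\mu_j\le1$. With $E_{j_0}=U^TU$, the expectation on the right of (6) is at most
$$\sum_{j_1,\dots,j_q}\mu_{j_1}\cdots\mu_{j_q}\;\mathbb E\prod_{i=1}^q\big|\langle E_{j_{i-1}},\mathcal BE_{j_i}\rangle\big| .$$
By (1), each factor in the product is at most the geometric mean of two variables of the kind in Lemma 5. Hölder's inequality bounds the whole sum by
$$\Big(\alpha_\ell+q^\ell\sqrt{2\delta(2\ell)!}\Big)^q\le\Big(\alpha_\ell+\sqrt2\,e^{-k/2}(2k)^{\sqrt k}\Big)^q\le(2\alpha_\ell)^q,$$
again for $k_0$ large. Since $q\ell\le k$, we obtain
$$\frac{\log\alpha_k}{k}\le\frac{\log\alpha_\ell}{\ell}+\frac{C\log k}{\sqrt k}.$$
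Iterate along $k,\lfloor\sqrt k\rfloor,\dots$ until the index drops below $k_0$. Each index is at least the square of the next, so the error terms have a bounded sum. Thus $k^{-1}\log\alpha_k\le C$. ∎

## IV. Proof of Theorems 1, 2

We begin with Theorem 1. Since $H\le\sqrt2$, we may assume that $\varepsilon=\operatorname{tr}P^4$ is below a small absolute constant.

### A. Interpolation

For $0<s<1$ let $F_s=\sqrt s\,F+\sqrt{1-s}\,G$ and $Y_s=F_s+Z$. Fix a bounded measurable function $h$ and put $f(x)=\mathbb Eh(x+Z)$. For a polynomial $\phi(g,z)=\sum_\nu\phi_\nu(g)z^\nu$, define
$$\mathcal L(\phi)=\sum_\nu\mathbb E\big[\phi_\nu(g)\,\partial^\nu f(F_s)\big].$$
We have $\partial^\nu f(x)=\mathbb E[h(x+Z)\mathrm{He}_\nu(Z)]$. The Hermite polynomials $\mathrm{He}_\nu(Z)$ and the monomials $\zeta^\nu$ are both orthogonal systems with squared norms $\nu!$. Cauchy–Schwarz therefore gives, with $\zeta$ independent of $g$,
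$$|\mathcal L(\phi)|\le\|h(Y_s)\|_{L^2}\,\big(\mathbb E|\phi(g,\zeta)|^2\big)^{1/2}. \tag{7}$$
This is the only place where the size of the noise matters.

For matrices of polynomials in $(g,z)$, write $R\equiv R'$ if $\mathcal L(\operatorname{tr}LR)=\mathcal L(\operatorname{tr}LR')$ for every matrix $L$ of polynomials in $z$ alone. This relation is preserved by transposition, and by multiplication on either side by such matrices. Since $\nabla_gF_a=A_ag$, Gaussian integration by parts gives
$$gg^T\equiv I+\sqrt s\,A(z)\,gg^T. \tag{8}$$
Differentiating in $s$ and integrating by parts in $G$ yields
$$\frac d{ds}\mathbb Eh(Y_s)=\frac1{4\sqrt s}\,\mathcal L\big(\operatorname{tr}A(z)(gg^T-I)\big)-\frac14\,\mathcal L\big(\operatorname{tr}A(z)^2\big).$$
After three applications of (8) the second-order terms cancel, and
$$\frac d{ds}\mathbb Eh(Y_s)=\frac{\sqrt s}4\,\mathcal L\big(\operatorname{tr}A(z)^3\big)+\frac s4\,\mathcal L\big(\operatorname{tr}A(z)^4gg^T\big). \tag{9}$$
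The first term is controlled by (7), because $\mathbb E|\operatorname{tr}A(\zeta)^3|^2=6\operatorname{tr}P^3$.

### B. The stopped expansion

For $2^i\le j<2^{i+1}$, let $\Pi_j$ be the projection given by Proposition 1 with $K=2^i$. Fix $J$ with $e^{10J}\ge N$. Put $D_j=I-\Pi_j$ for $1\le j\le J$, and $D_{J+1}=I$. Then $\operatorname{rank}D_j\le e^{10j}$ for all $j\le J+1$. Define
$$Q_0=I,\qquad Q_j=\sqrt s\;Q_{j-1}\Pi_jA(z)\quad(1\le j\le J).$$

The word $Q_j$ consists of segments of lengths $1,2,4,\dots$, the last possibly incomplete, and Proposition 1 applies to each segment. The multinomial coefficient of these lengths is at most $2$ raised to the sum of their partial sums. This is at most $2^{3j}$. By (3),
$$[Q_j]\le(8C_1\varepsilon^{1/4})^j. \tag{10}$$

Insert $I=D_j+\Pi_j$ and apply (8) to the second part only:
$$Q_{j-1}gg^T\equiv Q_{j-1}D_j\,gg^T+Q_{j-1}\Pi_j+Q_j\,gg^T .$$
Summing over $j$ gives $gg^T\equiv\mathcal Dgg^T+\mathcal R$, where
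$$\mathcal D=\sum_{j=0}^JQ_jD_{j+1},\qquad \mathcal R=\sum_{j=0}^{J-1}Q_j\Pi_{j+1}.$$
The transposed relation is $gg^T\equiv gg^T\mathcal D^T+\mathcal R^T$. Substituting it into the first one expands the other copy of $g$:
$$gg^T\equiv\mathcal D\,gg^T\mathcal D^T+\mathcal D\mathcal R^T+\mathcal R. \tag{11}$$

### C. Gathering the bounds

The right side of (11) is a finite sum of terms $Q_j\,\Xi\,Q_k^T$, with at most three terms for each pair $(j,k)$. Here $\Xi$ is either a product of projections or $D_{j+1}gg^TD_{k+1}$. A projection $D$ of rank $r$ has $\mathbb E|Dg|^4\le3r^2$, so in all cases
$$\mathbb E\|\Xi\|^2\le3e^{10(j+k+2)}.$$
Apply (4), (3) and (10) conditionally on $g$, and then average. This gives
$$\mathbb E\big|\operatorname{tr}A(\zeta)^4Q_j\Xi Q_k^T\big|^2\le3e^{20}\,\varepsilon\,(j+k+4)^4\,\big(16e^{10}C_1\varepsilon^{1/4}\big)^{j+k}.$$
For small $\varepsilon$, the square roots of these bounds sum to at most $C\sqrt\varepsilon$, independently of $J$. With (7) and (9), we conclude that
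$$\Big|\frac d{ds}\mathbb Eh(Y_s)\Big|\le\eta\,\|h(Y_s)\|_{L^2},\qquad \eta=C\Big(\sqrt{\operatorname{tr}P^3}+\sqrt{\operatorname{tr}P^4}\Big).$$

The density $\rho_s$ of $Y_s$ is positive, continuous in $s\in[0,1]$ and continuously differentiable in $s\in(0,1)$. The last inequality holds for all bounded $h$, so by duality $\int(\partial_s\rho_s)^2/\rho_s\le\eta^2$. Therefore
$$d(F)\le\int_0^1\|\partial_s\sqrt{\rho_s}\|_{L^2}\,ds\le\eta/2 .$$
This proves Theorem 1. ∎

### D. The lower bound

Let $Y=(\Sigma+I)^{-1/2}(F+Z)$, which is centered with identity covariance. For $k=3,4$, its cumulant tensor $\tilde\kappa_k$ satisfies $\|\tilde\kappa_k\|\ge(1+\Lambda)^{-k/2}\|\kappa_k\|$, and the $k$th Hermite tensor satisfies $\mathbb E\,\mathrm{He}_k(Y)=\tilde\kappa_k$.

Assume $\kappa>0$, choose the $k$ with the larger $\|\tilde\kappa_k\|$, and put
$$\phi=\frac{\langle\tilde\kappa_k,\mathrm{He}_k\rangle}{\sqrt{k!}\,\|\tilde\kappa_k\|}.$$
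Under the standard Gaussian law, $\phi$ has mean zero and variance one. Under the law of $Y$ it has mean $\mu\ge c_\Lambda\kappa$ and $L^2$ norm $v\ge\mu$. Cauchy–Schwarz gives
$$\mu\le(v+1)\,d(F). \tag{12}$$

The Carbery–Wright inequality [24] states that a polynomial $\psi$ of degree at most $r$ in Gaussian variables satisfies $\mathbb P(|\psi|\le t\|\psi\|_{L^2})\le Crt^{1/r}$. The variable $\phi(Y)$ has degree at most eight in $(g,Z)$, so $\mathbb P(|\phi(Y)|\le\sqrt v)\le Cv^{-1/16}$. Under the Gaussian law, $|\phi|>\sqrt v$ has probability at most $1/v$. Hence
$$\mathrm{TV}(F+Z,G+Z)\ge1-Cv^{-1/16},$$
which gives the second claim of Theorem 2. If $v$ exceeds a large constant, it also gives $d(F)\ge1/2$. Otherwise (12) gives $d(F)\ge c\mu$. ∎

### E. Proof of the corollaries

*Proof of Corollary 1.* Stack the rows of $X$ into $g$, and let $E_{uv}$ be the matrix units. Then
$$A_{uv}=M_{uv}(E_{uv}\otimes B+E_{vu}\otimes B^T),\qquad \Sigma\preceq2I .$$
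The trace of a product of $k$ such matrices is a sum over the closed walks that traverse the $k$ chosen entries in order. A forward step contributes $B$ and a backward step contributes $B^T$. As there are no loops, the starting vertex determines the walk. So there are at most two walks, and at most one when $k=3$.

Summing squares, and using Hölder's inequality for the sixteen words of length four, we get
$$\operatorname{tr}P^3=2\operatorname{tr}\Omega^3\,(\operatorname{tr}B^3)^2+6\operatorname{tr}\Omega^2\Omega^T\,(\operatorname{tr}B^2B^T)^2,\qquad \operatorname{tr}P^4\le32\,\|\Omega\|_4^4\|B\|_4^8. \tag{13}$$

For the converse, take entries $(u,v),(u',v),(u',v'),(u,v')$ with nonzero weights. The sets $\{u,u'\}$ and $\{v,v'\}$ are disjoint, so every walk through these entries alternates in direction and contributes $\operatorname{tr}(BB^T)^2\ge0$. Their joint cumulant is thus at least $\|B\|_4^4$ times the product of the four weights. Summing squares over $u,u',v,v'$ gives $\|\kappa_4\|^2\ge\|\Omega\|_4^4\|B\|_4^8$. Now apply Theorems 1 and 2. ∎

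*Proof of Corollary 2.* The matrices are $E\otimes B_a$, where $E$ runs over the standard orthonormal basis of the symmetric $p\times p$ matrices, and $\Sigma\preceq I$. The quantities $\operatorname{tr}P^k$ and $\chi$ are products of the corresponding quantities for the two families $(E)$ and $(B_a)$.

For the family $(E)$, the operator $P_E$ is $Y\mapsto\frac12(Y^T+(\operatorname{tr}Y)I)$. So $\operatorname{tr}P_E^3\asymp p^3$ and $\operatorname{tr}P_E^4\asymp p^4$. Also $\chi_E\ge0$, since the basis has nonnegative entries, and
$$\operatorname{tr}P_E^4-\chi_E=\tfrac12\sum(T_{abcd}-T_{abdc})^2\ge cp^4 .$$
To see the last inequality for $p\ge4$, take the basis elements along a cycle through four distinct vertices. They give $T_{abcd}=1/4$ and $T_{abdc}=0$. For $p=2,3$ it is enough to take $a=d$ to be the basis element at position $(1,2)$ and $b=c$ the one at $(1,1)$.

Thus $0\le\chi_E\le\theta\operatorname{tr}P_E^4$ for an absolute $\theta<1$. Lemma 1 applied to $(B_a)$ gives $\chi_B\ge-\frac12\operatorname{tr}P_B^4$. Therefore $\chi\ge-\frac\theta2\operatorname{tr}P^4$ and $\|\kappa_4\|^2\ge3(1-\theta)\operatorname{tr}P^4$. Theorems 1 and 2 finish the proof. ∎

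*Proof of Corollary 3.* Let $M$ be the upper triangular part of $\Omega$, so that $\|M\|_4\asymp\|\Omega\|_4$. For skew-symmetric shapes both cubic traces in (13) vanish. Adding noise cannot increase either distance, so the lower bounds follow from Corollary 1 and Theorem 2.

For the upper bound, assume that the graph has an edge and that $\Delta$ is small. We let part of the matrix supply the noise, splitting the spectrum of $B$ as in [9]. By the normal form of a skew-symmetric matrix,
$$XBX^T\overset{d}{=}\sum_jb_j(x_jy_j^T-y_jx_j^T),\qquad 2\sum_jb_j^2=1,\qquad \tau:=\|B\|_4^4=2\sum_jb_j^4\le\Delta,$$
with independent standard Gaussian vectors $x_j,y_j\in\mathbb R^p$. The indices with $b_j^2>2\tau$ carry at most half of the total mass. We can therefore choose a set $I$ of indices with $b_j^2\le2\tau$ and $\mu=2\sum_{j\in I}b_j^2\in[1/4,1/2]$. Write $F=F'+F''$, where $F'$ collects the terms in $I$.

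Given the vectors $x_j$, the vector $F'$ is centered Gaussian. Extend a vector $t$ indexed by the edges to a skew-symmetric matrix with columns $t_v$. The conditional variance of $t\cdot F'$ is $\sum_vt_v^T\Gamma t_v$, where $\Gamma=\sum_{j\in I}b_j^2x_jx_j^T$ has mean $\frac\mu2I$. The column $t_v$ is supported on the neighborhood of $v$. So if $\Gamma\succeq\frac\mu4I$ on every neighborhood, the conditional covariance of $F'$ is at least $I/8$.

For a vertex of degree $d_v$, a $1/4$-net and Bernstein's inequality bound the probability that this fails by $2\cdot9^{d_v}e^{-c/\tau}$. Since $d_v\tau\le\Delta$ is small, this is at most $C\tau^2$. There are at most $\|\Omega\|_4^4$ non-isolated vertices, so the total failure probability is at most $C\Delta^2$. Hence $F'$ is within Hellinger distance $C\Delta$ of a vector $R+Z/\sqrt8$ with $R$ and $Z$ independent.

By Theorem 1 and (13), the noise $Z/\sqrt8$ lets us replace $F''$ by an independent $G''\sim\mathcal N(0,(1-\mu)I)$ at a cost $C\Delta$. Thus $H(F,F'+G'')\le C\Delta$. Applying Theorem 1 once more, now to $F'$ with $G''$ as the noise, gives $H(F'+G'',\mathcal N(0,I))\le C\Delta$. ∎
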